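# Private constraint and cost histories in strongly monotone online aggregative games: minimax regret under one-way variation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well $N$ players can track the Nash equilibrium of an online aggregative game when each player's whole history of constraint sets and costs must be hidden from an eavesdropper. One budget $\rho\le1$ of zero-concentrated differential privacy covers the entire horizon. The games are bounded, smooth and strongly monotone, uniformly in $N$, with fixed aggregation maps into $\mathbb R^m$. Only one-way variation is restricted: the one-way Hausdorff variation of a player's sets and the increases of its cost total less than a known number $W$. No bound on the equilibrium path length is assumed. For large $N\rho/W$ and horizons $T\ge N^2$, the minimax dynamic regret per round has order
$$\frac{W}{N\rho}\log^4\frac{N\rho}{W}\quad\text{for Cournot games with linear prices},\qquad\Big(\frac W{N\rho}\Big)^{2/(m+2)}\quad\text{in general}.$$
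A projected tracking algorithm with time-correlated Gaussian noise attains both rates and never violates a constraint. The first lower bound holds already for planar constraint sets and one fixed, public quadratic cost. The second uses private, time-varying costs.

## 1. Introduction

In an aggregative game, each cost depends on the player's own action and on an average of all players' contributions. The messages used to estimate this average can disclose private information. Differentially private algorithms for static games are given in [2,3], and with a trusted mediator in [4]. An online game with some corrupted players is treated in [5]. Static constraint sets are protected in [6] for distributed optimization.

The starting point here is [1], which studies online aggregative games with moving constraint sets and measures their motion by the one-way Hausdorff distance. Under this measure, expanding a set is free. The algorithm of [1] protects costs, with a new privacy budget in every round, and its adversary is assumed to know the sets. It could not hide them, since its tracking messages determine each player's contribution exactly. Its regret bound also needs a separate hypothesis on the path length of the equilibrium.

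A firm's production possibilities can be as sensitive as its costs. This raises a question: *can the whole history of the sets and costs be hidden with one budget, knowing only their one-way variation, and at what price in regret?*

The closest result on private data streams is [7]. It bounds the squared error of a locally private average by $k/(N\varepsilon^2)$ times a power of $\log T$, when each user's bit changes at most $k$ times. In a game, a player's stream responds to the other players and may change in every round, even if all sets only expand. Tracking bounds for variational inequalities, such as [8], take the variation of the solutions as given. For strongly monotone equations on nested subspaces, [9], following [10], bounds the quadratic variation over $K$ steps by $O(K^{1-\delta})$, with $\delta$ depending on the condition number. Privacy requires a bound for each individual player.

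The contributions are as follows, under the assumptions of Section 2.

(1) One-way variation controls the quadratic variation of each player's equilibrium action. Over $K\ge W$ steps it is $O(K^{m/(m+2)}W^{2/(m+2)})$ in general and $O(W\log^2(2K/W))$ in Cournot games. The exponents depend neither on the condition number nor on the action dimensions.

(2) An always feasible algorithm hides complete histories and attains the rates in the abstract. Its regret per round is bounded independently of $T$.

(3) Matching lower bounds hold for all interactive protocols. In particular, all four logarithms in the Cournot rate are necessary.

Several tools are borrowed. The mechanism combines dyadic and Haar noise [11,12], causal factorization of Gaussian noise [13], and an individual privacy filter [14]. The Cournot variation bound uses a dyadic form of Young's argument [15]. The Cournot construction uses classical lacunary series with divergent area and a paraproduct decomposition (see [16]). Its statistical part follows the van Trees method [17] as developed for local privacy in [18].

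Section 2 describes the problem. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations.** $\mathbb B^n$ is the closed Euclidean unit ball and $P_X$ is the projection onto $X$. For a profile $\mathbf x$, put $\|\mathbf x\|_N^2=\frac1N\sum_i\|x_i\|^2$. For a finite sequence $z$ of vectors, $\|z\|^2=\sum_k\|z_k\|^2$, and matrices act on the index $k$. Positive constants $c,C,C_0,\dots$ depend only on $m$ and on the constants $\mu,L,B$ below.

## 2. Preliminaries and problem description

### 2.1. Online aggregative games

At time $t\in\{1,\dots,T\}$, player $i$ learns a nonempty compact convex set $X_{i,t}\subseteq\mathbb B^{n_i}$ and chooses $x_{i,t}\in X_{i,t}$. It then learns its cost function $f_{i,t}:\mathbb B^{n_i}\times\mathbb B^m\to\mathbb R$. Its cost at a profile $\mathbf x$ is $f_{i,t}(x_i,\tau_{-i}(\mathbf x))$, where
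$$\tau_{-i}(\mathbf x)=\frac1N\sum_{j\ne i}\psi_j(x_j).$$
The player's own share of the aggregate is thus absorbed into $f_{i,t}$. The maps $\psi_i:\mathbb B^{n_i}\to\mathbb B^m$ are fixed, continuously differentiable and 1-Lipschitz. The symbol $\nabla$ refers to the first argument. The pseudogradient is $F_t(\mathbf x)=(\nabla f_{i,t}(x_i,\tau_{-i}(\mathbf x)))_i$.

**Definition 1.** The game is a *Cournot game* if
$$f_{i,t}(x,s)=c_{i,t}(x)+\langle Qs,\psi_i(x)\rangle$$
for one fixed symmetric matrix $Q$ with $\|Q\|\le L$.

### 2.2. Differential privacy

The *history* of player $i$ is $\mathcal D_i=(X_{i,t},f_{i,t})_{t\le T}$. In a protocol, each message and action is generated from the player's own history, its own independent random numbers, and earlier messages. The adversary sees the transcript $Z$ of all messages, including any public randomness. As in [1], the attack is on communication: actions are not separately observed.

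The transcript has a density of the product form
$$\prod_iq_i(Z\mid\mathcal D_i).\tag{1}$$
In particular, if the players' histories and random numbers are independent, they remain independent given $Z$.

**Definition 2** ([19]). A protocol is *$\rho$-private* if replacing any one history changes the law of $Z$ by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for the whole transcript [19]. It also bounds the Kullback–Leibler divergence by $\rho$ and the $\chi^2$-divergence by $e^{2\rho}-1$.

### 2.3. Graph theory

**Assumption 1.** The communication graph is undirected and connected at every time, and players may relay messages.

A relayed message therefore reaches everyone within $N-1$ steps.

### 2.4. Problem description

**Assumption 2.** On the unit balls, for all $i$ and $t$:

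(1) $|f_{i,t}|\le B$ and $\|\nabla f_{i,t}\|\le B$;

(2) $\|\nabla f_{i,t}(x,s)-\nabla f_{i,t}(x',s')\|\le L\|x-x'\|+L\|s-s'\|$;

(3) each $f_{i,t}(\cdot,s)$ is $\mu$-strongly convex, and $F_t$ is $\mu$-strongly monotone.

There is then a unique Nash equilibrium $\mathbf x_t^*$. With $s^*_{i,t}=\tau_{-i}(\mathbf x^*_t)$, the dynamic regret of [1] is
$$R_{i,T}=\sum_{t=1}^T\mathbb E\big[f_{i,t}(x_{i,t},s^*_{i,t})-f_{i,t}(x^*_{i,t},s^*_{i,t})\big].$$
Define the one-way Hausdorff distance and its counterpart for costs by
$$\gamma_{i,t}=\max_{x\in X_{i,t}}\operatorname{dist}(x,X_{i,t+1}),\qquad\nu_{i,t}=\sup\,(f_{i,t+1}-f_{i,t})_+ .$$

**Assumption 3.** For a known integer $W$ and every $i$, $\;1+\sum_{t<T}(\gamma_{i,t}+\nu_{i,t})\le W$.

Expanding sets and decreasing costs give $W=1$. The horizon is known, and all regret bounds concern the regime
$$0<\rho\le1,\qquad N\rho\ge C_0W,\qquad T\ge N^2,\tag{2}$$
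where $C_0$ is sufficiently large.

**Remark 1.** The setting is narrower than that of [1] in some respects. The maps $\psi_i$ do not change, and Assumption 2 holds on the ambient balls with constants independent of $N$. The algorithm also relays messages and computes best responses.

## 3. Main results

Put $a=1$ for Cournot games and $a=2/(m+2)$ for general games. For an integer $J\ge0$, define
$$M=W2^J,\qquad\Omega=M2^{-aJ},\qquad\Lambda=\sum_{j=0}^J2^{-(1-a)j/2},\qquad\sigma^2=\frac{C_1\Lambda^3\Omega}{\rho}.$$
Thus $\Lambda=J+1$ if $a=1$, and $1\le\Lambda\le C$ otherwise. The constant $C_1\ge1$ is fixed in the proof of Theorem 3. Choose the largest $J$ such that
$$8mC_1M\Lambda^4\le N\rho.\tag{3}$$

Time is divided into $M$ epochs of length $\ell=\lceil T/M\rceil$, starting at $t_k=1+k\ell$. The game is kept constant after time $T$. By (2) and (3), $\ell\ge N\ge M$.

On sequences indexed by $0,\dots,M-1$, let $\mathsf A_j$ average over consecutive blocks of length $2^j$. Put $\Pi_j=\mathsf A_j-\mathsf A_{j+1}$ for $j<J$, and $\Pi_J=\mathsf A_J$. These are mutually orthogonal projections that sum to the identity, and $\operatorname{rank}\Pi_j\le M2^{-j}$. Define
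$$\Sigma=\sigma^2\sum_{j=0}^J2^{(1+a)j/2}\Pi_j=HH^\top,$$
where $H$ is the lower triangular Cholesky factor. Finally, let $b_{i,t}(s)$ minimize $f_{i,t}(\cdot,s)$ over $X_{i,t}$.

**Algorithm 1 (Projected tracking with correlated noise).**

*Initialization.* Set $\beta=\mu/(4L^2)$, $u_{i,-1}=0$ and $s_{i,-1}=0$. At time 1, play any feasible action.

*Iterations.* In epoch $k=0,\dots,M-1$, player $i$ does the following.

1. At each time $t\ge2$ of the epoch, play $x_{i,t}=P_{X_{i,t}}[b_{i,t-1}(s_{i,k-1})]$.
2. After learning $f_{i,t_k}$, compute
$$u_{i,k}=P_{X_{i,t_k}}[u_{i,k-1}-\beta\nabla f_{i,t_k}(u_{i,k-1},s_{i,k-1})],$$
$$z_{i,k}=\psi_i(u_{i,k}),\qquad w_{i,k}=(H^{-1}z_i)_k.$$
3. Set $\tilde w_{i,k}=w_{i,k}$ if $\sum_{l\le k}\|w_{i,l}\|^2\le\rho/2$, and $\tilde w_{i,k}=0$ otherwise. Broadcast $y_{i,k}=\tilde w_{i,k}+\omega_{i,k}$, with independent $\omega_{i,k}\sim\mathcal N(0,I_m)$.
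4. When all broadcasts have arrived, set
$$s_{i,k}=P_{\mathbb B^m}\Big[\frac1N\sum_j(Hy_j)_k-\frac1Nz_{i,k}\Big].$$

The algorithm is causal because $H$ and $H^{-1}$ are lower triangular. Every action is feasible.

### 3.1. Privacy analysis

**Theorem 1.** Algorithm 1 is $\rho$-private, whether or not the histories satisfy Assumption 3.

**Proof.** Given earlier messages, a change in player $i$'s history affects only the mean of that player's next message. Along any transcript, the two sequences of means have squared norm at most $\rho/2$. Their squared distance is therefore at most $2\rho$. The standard Gaussian density satisfies
$$\varphi(y-w)^\alpha\varphi(y-w')^{1-\alpha}=\varphi\big(y-\alpha w-(1-\alpha)w'\big)\,e^{\alpha(\alpha-1)\|w-w'\|^2/2}.$$
Multiply these identities over the epochs, and include the other players' conditional densities. For the two transcript densities $p,p'$, this bounds $p^\alpha p'^{1-\alpha}$ by $e^{\alpha(\alpha-1)\rho}$ times a probability density. Integration proves the claim. □

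### 3.2. Regret analysis

Fix a player and omit its index. Write
$$v_t(s)=f_t(b_t(s),s),\qquad g_t(x,s)=f_t(x,s)-v_t(s),\qquad\Gamma_{r,t}=\sum_{l=r}^{t-1}(\gamma_l+\nu_l).$$

**Lemma 1.** Under Assumption 2, $b_t$ is $(L/\mu)$-Lipschitz, and for $x\in X_t$,
$$g_t(x,s')\le2g_t(x,s)+C\|s-s'\|^2.\tag{4}$$
For $r\le t$ and $x\in X_r$,
$$g_t(P_{X_t}x,s)+\|x-b_t(s)\|^2\le C\big[f_r(x,s)-v_t(s)+(B+2)\Gamma_{r,t}\big].\tag{5}$$

**Proof.** Strong convexity gives $g_t(x,s)\ge\frac\mu2\|x-b_t(s)\|^2$ on $X_t$. The function $f_t(\cdot,s')-f_t(\cdot,s)$ is $L\|s-s'\|$-Lipschitz. Adding the growth inequalities at the two minimizers gives the Lipschitz bound on $b_t$. It follows that
$$g_t(x,s')\le g_t(x,s)+L\|s-s'\|\Big(\sqrt{2g_t(x,s)/\mu}+\tfrac L\mu\|s-s'\|\Big),$$
which implies (4).

For (5), put $x'=P_{X_t}x$. Then $\|x'-x\|\le\min\{2,\Gamma_{r,t}\}$, so $f_t(x',s)\le f_r(x,s)+(B+1)\Gamma_{r,t}$. The bracket in (5) is therefore at least $g_t(x',s)+\Gamma_{r,t}$. Finally, $\|x-b_t(s)\|^2\le4\Gamma_{r,t}+\frac4\mu g_t(x',s)$. □

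For $x=b_r(s)$, the bracket in (5) becomes
$$d_{r,t}(s)=v_r(s)-v_t(s)+(B+2)\Gamma_{r,t}.$$
This quantity is nonnegative and additive over adjacent time intervals. Under Assumption 3, its total over the horizon is at most $CW$ for each fixed $s$.

**Theorem 2.** Let Assumptions 2 and 3 hold. Let $K\ge W$, and let $r_0\le\dots\le r_K$ be any times. Then every player satisfies
$$\sum_{k=1}^K\|x^*_{i,r_k}-x^*_{i,r_{k-1}}\|^2\le CK(W/K)^{2/(m+2)}.\tag{6}$$
In a Cournot game,
$$\sum_{k=1}^K\|\mathbf x^*_{r_k}-\mathbf x^*_{r_{k-1}}\|_N^2\le CW,\qquad\sum_{k=1}^K\|x^*_{i,r_k}-x^*_{i,r_{k-1}}\|^2\le CW\log^2\frac{2K}W.\tag{7}$$

**Proof.** *General games.* For $r\le t$, put $x'_i=b_{i,t}(s^*_{i,r})$ and $\delta_i=\|x'_i-x^*_{i,r}\|$. Strong monotonicity and the optimality conditions for $\mathbf x'$ and $\mathbf x^*_t$ give
$$\begin{aligned}\mu\|\mathbf x'-\mathbf x^*_t\|_N^2&\le\frac1N\sum_i\big\langle\nabla f_{i,t}(x'_i,\tau_{-i}(\mathbf x'))-\nabla f_{i,t}(x'_i,s^*_{i,r}),\,x'_i-x^*_{i,t}\big\rangle\\&\le L\|\mathbf x'-\mathbf x^*_r\|_N\|\mathbf x'-\mathbf x^*_t\|_N.\end{aligned}$$
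Hence $\|\mathbf x^*_t-\mathbf x^*_r\|_N^2\le\frac CN\sum_j\delta_j^2$. Since $b_{i,t}$ is Lipschitz,
$$\|x^*_{i,t}-x^*_{i,r}\|^2\le C\Big(\delta_i^2+\frac1N\sum_j\delta_j^2\Big).$$

Take an $\eta$-net $\mathcal S\subset\mathbb B^m$ with at most $(3/\eta)^m$ points. As $x^*_{i,r}=b_{i,r}(s^*_{i,r})$, Lemma 1 gives
$$\delta_i^2\le C\eta^2+C\sum_{s\in\mathcal S}d_{i,r,t}(s).$$
The left side of (6) is therefore at most $C(K\eta^2+W\eta^{-m})$. Choose $\eta=(W/K)^{1/(m+2)}$.

*Cournot games: the average.* Define
$$\Phi_t(\mathbf x)=\frac1N\sum_if_{i,t}\big(x_i,\tfrac12\tau_{-i}(\mathbf x)\big).$$
Symmetry of $Q$ shows that $N\Phi_t$ has gradient $F_t$. Thus $\Phi_t$ is $\mu$-strongly convex for $\|\cdot\|_N$, and $\mathbf x^*_t$ minimizes it over $\prod_iX_{i,t}$. Moreover,
$$|\Phi_t|\le B,\qquad|\Phi_t(\mathbf x)-\Phi_t(\mathbf x')|\le\frac BN\sum_i\|x_i-x_i'\|,\qquad\Phi_{t+1}-\Phi_t\le\frac1N\sum_i\nu_{i,t}.$$
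Projecting each component as in the proof of (5) yields
$$\|\mathbf x^*_t-\mathbf x^*_r\|_N^2\le C\Big[\Phi_r(\mathbf x^*_r)-\Phi_t(\mathbf x^*_t)+\frac{B+2}N\sum_i\Gamma_{i,r,t}\Big].$$
This telescopes to the first bound in (7).

*Cournot games: one player.* Repeat the last time until $K=W2^n$ for an integer $n$. This at most doubles $K$. Write $x_k=x^*_{i,r_k}$ and $s_k=s^*_{i,r_k}$. For $0\le j\le n$, summing over the multiples $k<K$ of $2^j$, put
$$E_j=\sum_k\|x_{k+2^j}-x_k\|^2,\qquad Y_j=\sum_k\langle Q(s_{k+2^j}-s_k),\psi_i(x_k)\rangle.$$
Apply (5) with $r=r_k$, $t=r_{k+2^j}$, $x=x_k$ and $s=s_{k+2^j}$. Since
$$f_{r_k}(x_k,s)=v_{r_k}(s_k)+\langle Q(s-s_k),\psi_i(x_k)\rangle,$$
the values telescope, and $E_j\le C(W+|Y_j|)$.

At the coarsest level, $|Y_n|\le2LW$. For $j<n$, summing over the multiples of $2^{j+1}$,
$$Y_j-Y_{j+1}=\sum_k\big\langle Q(s_{k+2^{j+1}}-s_{k+2^j}),\,\psi_i(x_{k+2^j})-\psi_i(x_k)\big\rangle.$$
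By Cauchy–Schwarz and the first bound in (7), this has absolute value at most $C\sqrt{WE_j}$. Thus $E=\max_jE_j$ satisfies $E\le C(W+n\sqrt{WE})$. It follows that $E\le CW(n+1)^2$. □

**Remark 2.** For $W\le T$, (6) bounds the equilibrium path length by $C\sqrt N\,T^{(m+1)/(m+2)}W^{1/(m+2)}$. For fixed $N$, sublinear one-way variation therefore implies a sublinear path length.

**Theorem 3.** Under Assumptions 1–3 and (2), Algorithm 1 satisfies, for every player,
$$\frac{R_{i,T}}T\le\begin{cases}C\,\dfrac W{N\rho}\log^4\dfrac{N\rho}W&\text{for Cournot games},\\[2mm]C\,\Big(\dfrac W{N\rho}\Big)^{2/(m+2)}&\text{for general games}.\end{cases}$$

**Proof.** For $0\le j\le J$, Theorem 2 gives the following bounds along any nondecreasing sequence of times with at most $2M2^{-j}$ steps. Here $\Delta$ denotes an increment:
$$\sum\|\Delta\mathbf x^*\|_N^2\le C2^{-(1-a)j}\Omega,\qquad\sum\|\Delta x_i^*\|^2\le C\Lambda^22^{-(1-a)j}\Omega.\tag{8}$$

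*Step 1: tracking without the filter.* First run the algorithm with $\tilde w_i=w_i$. Put $\xi=\frac1N\sum_iH\omega_i$, a centered Gaussian vector with covariance $(\Sigma\otimes I_m)/N$. Then $\|s_{i,k}-\tau_{-i}(\mathbf u_k)\|\le\|\xi_k\|$.

The operator $F_t$ is $2L$-Lipschitz. Hence $I-\beta F_t$ contracts with factor $q=(1-\mu^2/(4L^2))^{1/2}$, and so does each map $I-\beta\nabla f_{i,t}(\cdot,s)$. The errors $e_k=\|\mathbf u_k-\mathbf x^*_{t_k}\|_N$ satisfy $e_0\le2$ and
$$e_k\le qe_{k-1}+\|\mathbf x^*_{t_k}-\mathbf x^*_{t_{k-1}}\|_N+\beta L\|\xi_{k-1}\|.$$
By (8) and $\Omega\ge1$, we get $\sum_ke_k^2\le C(\Omega+\|\xi\|^2)$.

For $k\ge1$ and any $t$,
$$\|s_{i,k-1}-s^*_{i,t}\|\le\|\xi_{k-1}\|+e_{k-1}+\|\mathbf x^*_{t_{k-1}}-\mathbf x^*_t\|_N.$$
Fix $0\le l<\ell$ and apply (8) to the times $t_0,t_0+l,t_1,t_1+l,\dots$. This gives
$$\sum_{k=0}^{M-1}\|s_{i,k-1}-s^*_{i,t_k+l}\|^2\le C(\Omega+\|\xi\|^2).\tag{9}$$
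For a single player,
$$\|u_{i,k}-x^*_{i,t_k}\|\le q\|u_{i,k-1}-x^*_{i,t_k}\|+\beta L\|s_{i,k-1}-s^*_{i,t_k}\|.$$
Put $z^*_{i,k}=\psi_i(x^*_{i,t_k})$. The last recursion, together with (8) and (9), yields
$$\|z_i-z_i^*\|^2\le C(\Lambda^2\Omega+\|\xi\|^2).\tag{10}$$

*Step 2: the filter is rarely used.* For $j<J$, apply Jensen's inequality on each block, and then (8) on each residue class modulo $2^j$:
$$\|\Pi_jz_i^*\|^2\le\sum_{k<M-2^j}\|z^*_{i,k+2^j}-z^*_{i,k}\|^2\le C\Lambda^22^{aj}\Omega.$$
The final bound also holds for $j=J$, because $\|z_i^*\|^2\le M=2^{aJ}\Omega$. Now
$$\|H^{-1}z\|^2=\sigma^{-2}\sum_j2^{-(1+a)j/2}\|\Pi_jz\|^2.$$
On the event $\mathcal E=\{\|\xi\|^2\le\Omega\}$, these bounds and (10) give, for all players at once,
$$\|w_i\|^2\le C_2\Lambda^3\Omega/\sigma^2=C_2\rho/C_1.$$
The constant $C_2\ge1$ does not depend on $C_1$. Take $C_1=2C_2$. On $\mathcal E$, the runs with and without the filter then coincide.

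Condition (3) says that $8m\sigma^2M\Lambda\le N\Omega$. Since $\operatorname{tr}\Sigma\le\sigma^2M\Lambda$, it gives $\mathbb E\|\xi\|^2\le\Omega/8$. Gaussian concentration gives
$$\mathbb P(\|\xi\|>\mathbb E\|\xi\|+u)\le\exp\big(-Nu^2/(2\|\Sigma\|)\big).$$
With $u=\sqrt\Omega/2$, we obtain
$$\mathbb P(\mathcal E^c)\le\exp\big(-M\Lambda2^{-(1+a)J/2}\big)\le\exp\big(-\Lambda2^{(1-a)J/2}\big)\le e^{-J-1}.$$

*Step 3: regret.* At a time $t\ge2$ of epoch $k$, Lemma 1 gives
$$g_{i,t}(x_{i,t},s^*_{i,t})\le Cd_{i,t-1,t}(s_{i,k-1})+C\|s_{i,k-1}-s^*_{i,t}\|^2.$$
The first terms sum to at most $CW$ in each epoch. On $\mathcal E$, (9) bounds the total of the second terms by $C\ell\Omega$. Since $MW\le\ell\Omega\le2T2^{-aJ}$,
$$R_{i,T}\le CT2^{-aJ}+2BTe^{-J-1}\le CT2^{-aJ}.$$
Maximality of $J$ in (3) gives $2^{-J}\le C\Lambda^4W/(N\rho)$. Also $J\le\log_2(N\rho/W)$. Both claims follow. □

**Remark 3.** With independent noise, each of the $M$ releases would have variance of order $M/\rho$. The same argument would then give only $\sqrt{W/(N\rho)}$ for Cournot games. In Theorem 3, two logarithms come from the time scales of the noise, and two from the individual bound in (7).

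## 4. Lower bounds

The bounds in this section apply to every $\rho$-private protocol. They hold even if the graph is complete and each player knows its own future history. In both constructions, player 1 has a fixed history. Given $Z$, its actions are then independent of the other histories. For squared error, Jensen's inequality allows us to treat these actions as functions of $Z$.

### 4.1. A Nash–Cournot game with a public cost

Let all players have
$$x=(x^{(1)},x^{(2)})\in\mathbb B^2,\qquad\psi(x)=x^{(1)},\qquad f(x,s)=\tfrac12\|x\|^2+sx^{(1)}.\tag{11}$$
This is a Cournot game that satisfies Assumption 2 with $\mu=1/2$, $L=1$ and $B=2$. For $m>1$, append zero coordinates to $\psi$.

Most players will generate a price that oscillates at many frequencies. A few will oscillate a quarter period out of phase with it. This lets them use larger amplitudes while their sets still only expand.

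For integers $A\ge16$ and $J\ge1$, put $K=A^{J+1}$ and $\mathcal T=\{0,1/K,\dots,(K-1)/K\}$. A *cell of level $j$*, for $1\le j\le J$, is an interval $[kA^{-j},(k+1)A^{-j})\subset[0,1)$ with $k$ an integer. Give each cell $I$ a sign $\zeta_I\in\{\pm1\}$. For $t$ in a cell $I$ of level $j$, define
$$S_j(t)=A^{-j/2}\cos(2\pi A^jt),\qquad U_j(t)=-j(2+\zeta_I)A^{-j/2}\sin(2\pi A^jt).$$
These functions are continuous. Put $S=\sum_jS_j$ and $U=\sum_jU_j$.

**Lemma 2.** There are absolute constants $A$ and $\kappa>0$ with the following property, for all $J$ and all signs. Let $u=\kappa S$ or $u=\kappa^2U$. Then $|u|\le1/2$, and there are points $p(t)=(u(t),z(t))\in\mathbb B^2$, $t\in\mathcal T$, such that $p(t)$ minimizes $f(\cdot,s)$ over the expanding polygon
$$X(t)=\operatorname{conv}\{p(r):r\in\mathcal T,\ r\le t\}$$
whenever $|s-\kappa S(t)|\le\kappa^3/(4K)$.

**Proof.** Take $r<t$ in $\mathcal T$. Let $\Delta$ denote the increment from $r$ to $t$, and put $\delta=t-r$. Choose $l$ with $A^{-l-1}<\delta\le A^{-l}$, so that $0\le l\le J+1$. With $\epsilon_j=\min\{1,A^j\delta\}$,
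$$|\Delta S_j|\le CA^{-j/2}\epsilon_j,\qquad|\Delta U_j|\le CjA^{-j/2}\epsilon_j.\tag{12}$$
Until $A$ is fixed, constants are independent of $A$.

Put $G=\sum_{j<k}S_jU_k+\frac12\sum_jS_jU_j$. The product rule for increments gives
$$S(t)\Delta U-\Delta G=\sum_{j>k}S_j(t)\Delta U_k-\sum_{j<k}U_k(r)\Delta S_j+\frac12\sum_jD_j,$$
where $D_j=S_j(t)\Delta U_j-U_j(r)\Delta S_j$. By (12), the first two sums are bounded in absolute value by
$$CA^{-1/2}\sum_jjA^{-j}\epsilon_j\le CA^{-1/2}(l+1)^2\delta.$$
Also $\sum_{j\ge l}|D_j|\le C(l+1)\delta$.

For $j<l$, use the identity $S_jU_j'-U_jS_j'=-2\pi j(2+\zeta_I)$, valid inside each cell $I$ of level $j$. For large $A$, it gives
$$D_j\le\int_r^t(S_jU_j'-U_jS_j')+CjA^j\delta^2\le-j\delta(2\pi-C/A)\le-4j\delta.$$
Hence $\frac12\sum_{j<l}D_j\le-l(l-1)\delta$. Fixing $A$ large enough, we obtain an absolute constant $C_3$ such that
$$\Delta G+C_3\delta-S(t)\Delta U\ge\tfrac12(l+1)^2\delta.\tag{13}$$

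The functions $S,U,G$ are bounded uniformly in $J$. By (12),
$$|\Delta S|\le C\sqrt\delta,\qquad|\Delta U|+|\Delta G|\le C(l+1)\sqrt\delta.$$
Define
$$\Xi(t)=\begin{cases}u(t)^2+\kappa t&\text{if }u=\kappa S,\\ \frac12u(t)^2+\kappa^3(G(t)+C_3t)&\text{if }u=\kappa^2U.\end{cases}$$
For sufficiently small $\kappa$, we have $|u|\le1/2$, $|\Xi|\le1/16$, and
$$\Delta\Xi-(u(t)+\kappa S(t))\Delta u-4(\Delta\Xi)^2\ge\kappa^3\delta/4.\tag{14}$$
Indeed, the left side is at least $(\kappa-C\kappa^2)\delta$ in the first case. In the second, (13) shows that it is at least $(\kappa^3/2-C\kappa^4)(l+1)^2\delta$.

Set $z=(1/4-2\Xi)^{1/2}$. Then $1/8\le z^2\le3/8$, so $p(t)\in\mathbb B^2$, and
$$z(t)(z(r)-z(t))=\Delta\Xi-\tfrac12(\Delta z)^2\ge\Delta\Xi-4(\Delta\Xi)^2.$$
Using (14), $|\Delta u|\le1$ and $\delta\ge1/K$, we get
$$\langle\nabla f(p(t),s),p(r)-p(t)\rangle\ge\kappa^3\delta/4-|s-\kappa S(t)|\ge0.$$
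This is the optimality condition on $X(t)$. □

**Theorem 4.** Under (2), every $\rho$-private protocol has
$$R_{1,T}\ge cT\,\frac W{N\rho}\log^4\frac{N\rho}W$$
on some game with the fixed cost (11) and constraint sets satisfying Assumption 3. For $W=1$, the sets only expand.

**Proof.** *Step 1: a random game.* Put $W'=\lceil W/2\rceil$, and choose the largest $J$ with $W'K^3\le N\rho$. Then $J\ge c\log(N\rho/W)$.

Divide the horizon into $W'$ sweeps, each consisting of $K$ periods indexed by $\mathcal T$. Every period lasts $\lfloor T/(W'K)\rfloor$ steps, and the game is constant during any remaining steps. Cells in different sweeps are regarded as distinct, so there are at most $W'K$ cells.

For each cell, draw $\theta_I$ independently with density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. Put $\phi=\kappa^3/(16K)$, and note that $\phi N\ge cN^{2/3}$.

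Player 1 always has the set $\mathbb B^2$. Given $\theta$, each other player is independently *active* with probability $\phi$.

- An inactive player uses the polygons of Lemma 2 for $u_i=\kappa S$.
- An active player draws independent signs $\zeta_{i,I}$ with means $\theta_I$, and uses the polygons for $u_i=\kappa^2U$.

The sets expand within each sweep. Their total one-way variation is at most $2(W'-1)\le W-1$.

Let $\bar u=-\frac1N\sum_{i\ge2}u_i\in\mathbb R^{W'K}$. Suppose at most $2\phi N$ players are active. In each period, consider the profile in which player 1 plays $(\bar u(t),0)$ and the others play their points $p(t)$. For $i\ge2$,
$$|\tau_{-i}-\kappa S(t)|\le2\phi+2/N\le4\phi=\kappa^3/(4K).$$
By Lemma 2, this profile is the equilibrium. The supposition fails with probability at most $e^{-\phi N/3}\le C/N$.

Fix a step position within the periods, and let $\hat u\in[-1,1]^{W'K}$ collect player 1's first coordinates at those steps. Put $\bar u_\theta=\mathbb E[\bar u\mid\theta]$. Each coordinate of $\bar u$ has conditional variance at most $1/N$. Player 1's loss is half its squared distance from its equilibrium action. Its expected regret over these steps is therefore at least
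$$\tfrac14\mathbb E\|\hat u-\bar u_\theta\|^2-CW'K/N.\tag{15}$$

*Step 2: the signal.* We have $\bar u_\theta=\bar u_0+\sum_I\theta_Ie_I$. For a cell $I$ of level $j$,
$$e_I(t)=\tfrac{N-1}N\phi\kappa^2jA^{-j/2}\sin(2\pi A^jt)\,\mathbf 1_I(t).$$
The cell contains $KA^{-j}\ge A$ equally spaced points of one full period. Thus $e_I$ has sum zero and $\|e_I\|\ge c\phi jA^{-j}\sqrt K$. Consequently,
$$\sum_I\|e_I\|\ge c\phi W'J^2\sqrt K.\tag{16}$$

Put $\tilde e_I=e_I/\|e_I\|$. Disjoint cells give orthogonal vectors. If $I'\subset I$ have levels $k>j$, the zero sum of $\tilde e_{I'}$ and the Lipschitz bound for the sine give
$$|\langle\tilde e_I,\tilde e_{I'}\rangle|\le CA^{-3(k-j)/2}.$$
The $(j,k)$ block of the Gram matrix has at most $A^{k-j}$ nonzero entries per row and one per column. Its norm is therefore at most $CA^{-(k-j)}$. Summing the blocks gives, for all real coefficients,
$$\Big\|\sum_I\lambda_I\tilde e_I\Big\|^2\le C\sum_I\lambda_I^2.\tag{17}$$

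*Step 3: information in the transcript.* Fix $\theta$, and identify a history with its activity status and signs. The score of player $i$'s history with respect to $\theta_I$ is
$$h_I(\mathcal D_i)=\mathbf 1_{\{i\text{ active}\}}\frac{\zeta_{i,I}-\theta_I}{1-\theta_I^2}.$$
These scores are centered and mutually orthogonal, with second moments at most $4\phi/3$. The transcript density $p_\theta$ is a finite mixture, and
$$\partial_I\log p_\theta(Z)=\sum_{i\ge2}\mathbb E_\theta[h_I(\mathcal D_i)\mid Z].$$
By (1), the histories are independent given $Z$. Distinct summands are therefore uncorrelated.

Let $\varrho_d(Z)=p_\theta(Z\mid\mathcal D_i=d)/p_\theta(Z)$. Bayes' formula gives
$$\mathbb E_\theta[h_I(\mathcal D_i)\mid Z]=\sum_{d\text{ active}}\mathbb P_\theta(d)\,h_I(d)\,(\varrho_d(Z)-1).$$
By Bessel's inequality, the sum over $I$ of the squares of these quantities is at most
$$\frac{4\phi}3\sum_{d\text{ active}}\mathbb P_\theta(d)\,(\varrho_d(Z)-1)^2.$$
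Privacy and joint convexity of the $\chi^2$-divergence give $\mathbb E_\theta(\varrho_d-1)^2\le e^{2\rho}-1\le7\rho$. Hence
$$\sum_I\mathbb E_\theta(\partial_I\log p_\theta)^2\le CN\phi^2\rho.$$

*Step 4: the van Trees argument.* Let $\lambda_I$ be the derivative in $\theta_I$ of the logarithm of the joint density of $(\theta,Z)$. Since $W'K^3\le N\rho$,
$$\sum_I\mathbb E\lambda_I^2\le CN\phi^2\rho+4\pi^2W'K\le CN\phi^2\rho.$$
Integration by parts in each $\theta_I$ gives
$$\mathbb E\Big\langle\hat u-\bar u_\theta,\sum_I\lambda_I\tilde e_I\Big\rangle=\sum_I\|e_I\|.$$
Cauchy–Schwarz, (16) and (17) now yield
$$\mathbb E\|\hat u-\bar u_\theta\|^2\ge c\,W'K\cdot\frac{W'J^4}{N\rho}.$$
For large $C_0$, this dominates the subtracted term in (15). Summing over the step positions proves the bound on average over the random games, and hence for one of them. □

### 4.2. General aggregative games

**Theorem 5.** Let $\mu=1/4$ and $L=2$, and let $B$ be a sufficiently large integer depending on $m$. Under (2), every $\rho$-private protocol has
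$$R_{1,T}\ge cT\Big(\frac W{N\rho}\Big)^{2/(m+2)}$$
on some game that satisfies Assumptions 2 and 3, with $X_{i,t}=\mathbb B^m$ and private, time-varying costs.

**Proof.** *Step 1: placing the equilibrium.* Put $r_j=2^{-j-1}$. For digits $\theta_0,\dots,\theta_J\in\{\pm1\}^m$, define
$$p_0=0,\qquad p_{j+1}=p_j+r_j\theta_j/\sqrt m,\qquad p=p_{J+1}.$$
Then $\|p\|\le1$ and $\|p-p_j\|\le2r_j$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For a constant $A\ge8$, put
$$\Psi_j(x,y)=\chi\Big(\frac{\|(x-p_j,y-p_j)\|}{Ar_j}\Big)\langle p_{j+1}-p_j,x-p_j\rangle,\qquad\Psi=\sum_{j=0}^J\Psi_j.$$

We have $|\Psi_j|\le2Ar_j^2$. The gradient of $\Psi_j$ is $O(r_j)$ and its Hessian is $O(1/A)$, with constants independent of $A$. The Hessian vanishes unless
$$(A-3)r_j\le\|(x-p,y-p)\|\le(2A+3)r_j.$$
At any point, this holds for at most two indices $j$. Fix $A$ so large that the Hessian of $\Psi$ has norm at most $1/8$. All cutoffs equal 1 near $(p,p)$, so $\nabla_x\Psi(p,p)=p$.

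Put $\lambda=N/(N-2)\le3$. Each player $i\ge2$ has $\psi_i(x)=x$ and cost
$$\tfrac12\|x\|^2-\Psi(x,\lambda s)-V(\lambda s),$$
with $V$ defined below. Player 1 has $\psi_1=0$ and cost $\frac12\|x-s/2\|^2$.

The pseudogradient differs from the identity by a $\frac58$-Lipschitz map, and parts (2) and (3) of Assumption 2 hold. The equilibrium is
$$x_i^*=p\quad(i\ge2),\qquad x_1^*=\frac{N-1}{2N}\,p.$$

*Step 2: decreasing costs.* In one sweep, let $(\theta_0,\dots,\theta_{J-1})$ run through all its values in lexicographic order. Hold each value for $4^J$ periods. In period $k$, take $\theta_J=\zeta_k(1,\dots,1)$, where the $\zeta_k$ are independent uniform signs shared by the players $i\ge2$.

Start each sweep with $V=0$. At each change of period within the sweep, consider $j=J$ and every $j<J$ for which $(\theta_0,\dots,\theta_j)$ changes. For each such $j$, add
$$2Ar_j^2\,\chi\big(\|y-p_j\|/(2Ar_j)\big)$$
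to $V(y)$ twice, once with the old $p_j$ and once with the new one. These additions dominate the changes in $\Psi_j$. The costs therefore never increase within a sweep.

The possible values of $p_j$ are $r_j/\sqrt m$-separated, so at most $C$ of them contribute at any given $y$. Each value is used at most $2^{m+1}$ times per sweep if $j<J$, and at most $2\cdot4^J$ times if $j=J$. Hence
$$0\le V\le C\Big(\sum_{j<J}r_j^2+4^Jr_J^2\Big)\le C,$$
with constants depending only on $m$. This gives part (1) of Assumption 2 for large $B$.

Use $W'=\lceil W/(2B)\rceil$ sweeps. A restart raises a cost by at most $2B$, so Assumption 3 holds.

*Step 3: information.* The number of periods is $K=W'2^{(m+2)J}$. Choose the least $J$ with $K\ge4N\rho$. By (2), $K\le CN\rho\le T$. Let each period last $\lfloor T/K\rfloor$ steps, and keep the game constant afterwards.

By (1), the log-likelihood ratio between two sign vectors is a sum over the players. Under the first vector, the expectation of each term is the Kullback–Leibler divergence caused by changing that one player's history. Each expectation is thus at most $\rho$. The mutual information consequently satisfies $\mathcal I(\zeta;Z)\le N\rho$.

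Pinsker's inequality and independence of the signs give
$$\sum_k\mathbb E\big(\mathbb E[\zeta_k\mid Z]\big)^2\le2\sum_k\mathcal I(\zeta_k;Z)\le2N\rho\le K/2.$$
Therefore $\sum_k\mathbb E\operatorname{Var}(\zeta_k\mid Z)\ge K/2$. In period $k$, $x_1^*$ is a known vector plus $\zeta_k$ times a known vector of length at least $r_J/3$. Player 1's regret, averaged over the signs, is thus at least
$$cTr_J^2\ge cT\big(W/(N\rho)\big)^{2/(m+2)}.\qquad□$$

**Corollary 1.** Fix $\mu\le1/4$, $L\ge2$ and sufficiently large $B$, and allow arbitrary action dimensions. Under Assumptions 1–3 and (2), both rates in Theorem 3 are minimax optimal among $\rho$-private protocols, up to constant factors.

**Remark 4.** Theorem 5 uses the freedom of costs to decrease. Its term $V$ is bounded, but its derivatives are not bounded uniformly in $J$, which Assumption 2 permits. For general games with costs fixed in time, Theorems 3 and 4 give an upper and a lower bound that do not match.

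## 5. Conclusion

In bounded, smooth, strongly monotone aggregative games with fixed aggregation maps, one-way variation controls the quadratic variation of every player's equilibrium action. Correlated Gaussian noise turns this control into protection for complete histories of constraints and costs. In regime (2), the optimal regret per round has order $\frac W{N\rho}\log^4\frac{N\rho}W$ for Cournot games and $(W/(N\rho))^{2/(m+2)}$ in general. It tends to zero as $N\rho/W$ grows, and a longer horizon alone does not reduce it. Shorter horizons, an unknown $W$, and the exact rate for general games with fixed costs are not settled here.
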